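# Iterated Zero-Scale Limits and Sharp Asymptotic Conditions in Quasiconvex Optimization

Claude

*Autonomous unpublished manuscript*

Flores-Bazán and Hadjisavvas proved that the value function of a lower semicontinuous quasiconvex program in $\mathbb R^n$ with finite value is lower semicontinuous at the origin, under two hypotheses: the sublevel sets of each function share one asymptotic cone, and the common recession directions form a subspace. We dispense with both. For any feasible quasiconvex program, the lower limit of the value function is expressed exactly by iterated limits of the individual functions along at most $n+1$ vectors. For lower semicontinuous data, with the geometric constraint absorbed in the objective, we find the weakest condition on the $qx$-asymptotic functions and the finite optimal value that guarantees lower semicontinuity. It gives zero duality gap when the extended image has convex closure. A sharp condition is also found for closedness of the extended image. For continuous data, the sufficient condition for closedness of the image itself is weakened.

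*Keywords:* Asymptotic analysis, quasiconvexity, value function, duality gap, closed image.

*2020 Mathematics Subject Classification:* 90C26, 90C31, 90C46.

## 1. Introduction

When a minimization problem is not coercive, almost feasible points may escape to infinity with values well below the optimal one. Asymptotic functions are a tool for excluding this. Consider the problem

$$\mu\doteq\inf\{f(x):x\in C,\ g_i(x)\le0\ \ \forall i\in J\},\qquad J\doteq\{1,\dots,m\},\tag{1}$$

where $C\subseteq\mathbb R^n$ is convex, and $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and $g_i:\mathbb R^n\to\mathbb R$ are quasiconvex. Let $\psi(a)$ be the optimal value under the constraints $g_i(x)\le a_i$. Put $F\doteq(f,g_1,\dots,g_m)$, and call $\mathcal F\doteq F(C)+\mathbb R^{1+m}_+$ the *extended image*.

The zero-scale asymptotic function [8] and the $qx$-asymptotic function [11] of a function $g$ with sublevel sets $S_\lambda(g)$ are

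$$g^\infty_{0,q}(v)=\sup_{x\in\operatorname{dom}g}\ \sup_{t>0}\,\big(g(x+tv)-g(x)\big),\qquad g^{qx}(v)=\inf\{\lambda:v\in(S_\lambda(g))^\infty\}.$$

Improving on [9, 11] and using [7], Flores-Bazán and Hadjisavvas [8, Theorem 5.2] obtained the following result. Let $\mu\in\mathbb R$, let $C$ be closed, and let $f,g_i$ be lower semicontinuous (lsc) members of the class $\mathcal C$ recalled in Section 2. Suppose that

$$R_0\doteq\{v\in C^\infty:f^\infty_{0,q}(v)=0,\ (g_i)^\infty_{0,q}(v)=0\ \ \forall i\in J\}$$

is a linear subspace. Then $\psi$ is lsc at $0$, so that there is no duality gap if $\overline{\mathcal F}$ is convex. If the functions are continuous, then $F(C)$ is closed.

Further sufficient conditions for quasiconvex programs appear in [10], and general ones for the intersection of nested sets in [3]. In the convex case, Ernst and Volle [6] characterized the objectives, and the feasible sets, that never produce a gap.

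In this paper we determine when $\psi$ is lsc at $0$, in two senses. For an individual feasible problem we compute $\liminf_{a\to0}\psi(a)$, assuming only quasiconvexity (Corollary 3.4). For lsc data with $\mu\in\mathbb R$, we find exactly when lower semicontinuity follows from $\mu$ and the $qx$-asymptotic functions of $f+\iota_C,g_1,\dots,g_m$, where $\iota_C$ is the indicator function (Theorem 5.3). In the class $\mathcal C$, apart from the trivial case $\mu=\inf_Cf$, the answer is that $R_0$ must be formed with the *essential* constraints only. Convexity of $\overline{\mathcal F}$ is still assumed when passing to zero duality gap.

Section 2 fixes the notation. Section 3 defines iterated zero-scale limits and proves the exact formula. Section 4 constructs functions with a prescribed $qx$-asymptotic function, and Section 5 uses them to establish the sharp condition. Section 6 gives a sharp condition for the closedness of $\mathcal F$, and a sufficient one, weaker than that of [8], for the closedness of $F(C)$.

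## 2. Notation and preliminary facts

We refer to [1, 16] for asymptotic cones. The closed unit ball is $B$, the segment from $0$ to $d$ is $[0,d]$, and $\sigma_Q$ is the support function of $Q$, with $\sigma_\emptyset=-\infty$. Let $K$ be a closed convex cone with polar $K^\circ$. Then

$$p\in\operatorname{ri}K^\circ\ \Longrightarrow\ \langle p,\cdot\rangle=0\text{ on }K\cap(-K),\quad\langle p,\cdot\rangle<0\text{ on }K\setminus(-K).\tag{2}$$

For a proper lsc quasiconvex $g$, set $K_g(\lambda)\doteq\{v:g^{qx}(v)\le\lambda\}$, so that $K_g(+\infty)=\mathbb R^n$. The following facts come from the definition (see [8, 11]). One has $g^{qx}\ge g^{qx}(0)=\inf g$. For real $\lambda\ge\inf g$, the set $K_g(\lambda)=\bigcap_{\gamma>\lambda}K_g(\gamma)$ is a closed convex cone. It equals $(S_\lambda(g))^\infty$ when $S_\lambda(g)\neq\emptyset$, and so $S_\lambda(g)+K_g(\lambda)\subseteq S_\lambda(g)$.

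A function $g$ belongs to $\mathcal C$ if, for all $x\in\operatorname{dom}g$ and $v\in(\operatorname{dom}g)^\infty$, the function $0\le t\mapsto g(x+tv)$ is nonincreasing or tends to $+\infty$. A quasiconvex function of one variable is eventually monotone. Hence a proper lsc quasiconvex $g$ lies in $\mathcal C$ if and only if all its nonempty sublevel sets have the same asymptotic cone $N$, and then $g^\infty_{0,q}=\iota_N$.

In problem (1) we assume $C\cap\operatorname{dom}f\ne\emptyset$, and $F(C)$ means $F(C\cap\operatorname{dom}f)$. Put

$$g_0\doteq f+\iota_C,\qquad J_0\doteq J\cup\{0\},\qquad \ell\doteq\liminf_{a\to0}\psi(a)=\lim_{\varepsilon\downarrow0}\psi(\varepsilon,\dots,\varepsilon).$$

Thus $\psi$ is lsc at $0$ exactly when $\ell=\mu$, and $(\lambda,0)\in\overline{\mathcal F}$ exactly when $\lambda\ge\ell$. When the $g_i$ are lsc, we write $K_i\doteq K_{g_i}$.

Let $\nu\doteq\sup_{\Lambda\in\mathbb R^m_+}\inf_C(f+\sum_i\Lambda_ig_i)$ be the dual value. If $\mu<+\infty$, then

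$$\nu\le\ell\le\mu,\qquad\text{and }\nu=\ell\text{ if }\overline{\mathcal F}\text{ is convex}.\tag{3}$$

This is standard: $\overline{\mathcal F}$ is the epigraph of the lsc hull of $\psi$, up to the order of the coordinates, and $\nu=\psi^{**}(0)$.

The next lemma is a classical recession argument (compare [15]).

**Lemma 2.1.** (a) *Let $(D_k)$ be a decreasing sequence of nonempty closed convex sets such that $L=\bigcap_kD_k^\infty$ is a subspace. Then $\bigcap_kD_k\neq\emptyset$.*

(b) *Let $g_0,\dots,g_m$ be lsc, $z\in\overline{\mathcal F}$, and $z_i\le z_i'\le+\infty$. If $\bigcap_{i\in J_0}K_i(z_i')$ is a subspace, then some $x$ satisfies $g_i(x)\le z_i'$ for all $i\in J_0$.*

**Proof.** (a): Since $D_k+L=D_k$, the sets $D_k\cap L^\perp$ are nonempty. Their asymptotic cones decrease to $\{0\}$. By compactness of the unit sphere, these cones equal $\{0\}$ for large $k$. The sets are then compact, so they have a common point.

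(b): Apply (a) to $D_k=\{x:g_i(x)\le z'_i+1/k\ \ \forall i\in J_0\}$. $\square$

## 3. Iterated zero-scale limits

### 3.1. Basic properties

No semicontinuity is assumed in this section. Given a quasiconvex $g:\mathbb R^n\to\overline{\mathbb R}$, define $\hat g$ on $\mathbb R^n\times\mathbb R$ by $\hat g(u,\tau)=g(u/\tau)$ if $\tau>0$, and $\hat g(u,\tau)=+\infty$ otherwise. For real $\lambda$, the set $\{\hat g<\lambda\}$ is stable under sums and positive multiples, so $\hat g$ is quasiconvex.

**Definition 3.1.** For a finite sequence $W=(w_1,\dots,w_r)$ in $\mathbb R^{n+1}$, the *iterated zero-scale limit* of $g$ along $W$ is

$$g[W]\doteq\lim_{t_r\to+\infty}\cdots\lim_{t_1\to+\infty}\hat g(t_1w_1+\dots+t_rw_r).$$

We call $W$ a *frame* if it is orthonormal and $1\le r\le n+1$.

All these limits exist in $\overline{\mathbb R}$. Indeed, if $\varphi$ is quasiconvex, then $\lim_{t\to+\infty}\varphi(y+tw)$ exists by eventual monotonicity, and it is again quasiconvex in $y$. For instance,

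$$g[(x,1)]=g(x),\quad g[(v,0),(x,1)]=\lim_{t\to+\infty}g(x+tv),\quad g[(x,1),(v,0)]=\lim_{t\downarrow0}g(x+tv).$$

We say that a property of $(t_1,\dots,t_r)$ holds *ultimately* if it holds for all large $t_r$, for all large $t_{r-1}$, ..., for all large $t_1$, where each threshold may depend on the variables already chosen. If finitely many properties hold ultimately, so does their conjunction. For real $\lambda$,

$$g[W]<\lambda\ \Longrightarrow\ \hat g\Big(\sum_st_sw_s\Big)<\lambda\ \text{ ultimately}\ \Longrightarrow\ g[W]\le\lambda.\tag{4}$$

The next proof extracts successive dominant directions, as is done for sequences in [5].

**Lemma 3.2.** *Let $\mathcal P$ be a family of convex subsets of $\mathbb R^{n+1}\setminus\{0\}$, each stable under positive multiples, with the finite intersection property. Then there is a frame $W$ such that, for each $P\in\mathcal P$, one has $\sum_st_sw_s\in P$ ultimately.*

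**Proof.** Take an ultrafilter $\mathcal U$ on $\mathbb R^{n+1}$ containing $\mathcal P$ and $\mathbb R^{n+1}\setminus\{0\}$. Let $V$ be a subspace of least dimension $r$ belonging to $\mathcal U$. Then $r\ge1$.

Suppose that $0\le s<r$ and that orthonormal vectors $w_1,\dots,w_s\in V$ have been chosen. Let $V_s$ be their span and $\pi_s$ the orthogonal projection onto $V_s^\perp$. By minimality, $V\setminus V_s\in\mathcal U$. We may therefore define the unit vector

$$w_{s+1}\doteq\lim_{y,\,\mathcal U}\frac{\pi_sy}{\|\pi_sy\|}\in V\cap V_s^\perp .$$

This produces a frame spanning $V$.

Fix $P\in\mathcal P$. The convex cone $P\cap V$ belongs to $\mathcal U$, so it spans $V$. Its interior $P_0$ relative to $V$ is thus nonempty, and $P\cap V\subseteq\overline{P_0}$. Each $P_s\doteq P_0+V_s$ is an open convex cone in $V$. For $y\in P\cap V$ we have $\pi_sy\in y+V_s\subseteq\overline{P_s}$. Hence $w_{s+1}\in\overline{P_s}$.

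Since $P_{s+1}=P_s+\mathbb Rw_{s+1}$ and $P_s+\overline{P_s}\subseteq P_s$, it follows that

$$y\in P_{s+1}\ \Longrightarrow\ y+tw_{s+1}\in P_s\ \text{ for all large }t.$$

Start from $0\in V=P_r$ and apply this for $s=r-1,\dots,0$. We obtain $\sum_st_sw_s\in P_0\subseteq P$ ultimately. $\square$

### 3.2. The closure of the extended image

Descriptions of approximate solvability by ideal points or finite lists of directions are known for semi-infinite linear systems [12] and conic linear systems [13, 14]. Minimizers at infinity of convex functions are described in [5]. The following theorem requires only convex sublevel sets, and it tests each function separately along one common frame.

**Theorem 3.3.** *Let $g_i:\mathbb R^n\to\overline{\mathbb R}$, $i\in I$, be any family of quasiconvex functions, and let $z_i\in[-\infty,+\infty[$. The following assertions are equivalent:*

(a) *for every finite $I'\subseteq I$ and all real numbers $\lambda_i>z_i$, the system $g_i(x)<\lambda_i$, $i\in I'$, has a solution;*

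(b) *there is a frame $W$ with $g_i[W]\le z_i$ for all $i\in I$.*

**Proof.** (a) ⇒ (b): The sets $\{\hat g_i<\lambda\}$, with $i\in I$ and $\lambda>z_i$ real, satisfy the hypotheses of Lemma 3.2. Now use the second implication in (4).

(b) ⇒ (a): By (4), the inequalities $\hat g_i(\sum_st_sw_s)<\lambda_i$, $i\in I'$, hold ultimately. So they hold simultaneously at some point $(u,\tau)$. If $I'\neq\emptyset$, then $\tau>0$, and $x=u/\tau$ is a solution. $\square$

**Corollary 3.4.** *In problem (1), let $C$ be convex, let $f,g_i$ be quasiconvex, and let $\mu<+\infty$. Then*

$$\overline{\mathcal F}=\{z\in\mathbb R^{1+m}:\text{some frame }W\text{ satisfies }g_i[W]\le z_i\ \ \forall i\in J_0\},$$

$$\liminf_{a\to0}\psi(a)=\min\{g_0[W]:W\text{ a frame},\ g_i[W]\le0\ \ \forall i\in J\}.\tag{5}$$

*Hence $\psi$ is lsc at $0$ if and only if $g_0[W]\ge\mu$ for every frame feasible in (5). If $\overline{\mathcal F}$ is convex, the minimum in (5) is the dual value $\nu$.*

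**Proof.** The first formula is Theorem 3.3 with $I=J_0$. Assertion (a) of that theorem holds for $z=(c,0)$, $-\infty\le c<+\infty$, exactly when $c\ge\ell$. This gives (5). The last statement follows from (3). $\square$

**Example 3.5.** The bound $n+1$ on the length of frames cannot be lowered (see [5] for the corresponding phenomenon for minimizers). Take $g_1(x)=e^{-x_1}$, $g_s(x)=x_{s-1}^2-x_s$ for $2\le s\le n$, and $z=0$. Assertion (a) of Theorem 3.3 holds. Along every sequence of approximate solutions with errors tending to zero, $x_1\to+\infty$ and $x_s/x_{s-1}\to+\infty$. No such sequence lies in an affine hyperplane. A frame as in (b) with $r\le n$ would produce one that does. $\square$

## 4. Functions with a prescribed $qx$-asymptotic function

Throughout this section $g$ is proper, lsc and quasiconvex, and $K\doteq K_g$. A *copy* of $g$ is a proper lsc quasiconvex function $\tilde g$ with $\tilde g^{qx}=g^{qx}$. A copy has the same infimum as $g$. By [8, Proposition 3.10], it also has the same zero-scale asymptotic function.

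If $\inf g>-\infty$, put $u=0$. Otherwise, Lemma 2.1(a) shows that $\bigcap_\lambda K(\lambda)$ is not a subspace. We then choose $u$ in this cone with $-u\notin K(\lambda_0)$ for some $\lambda_0$. For fixed $\beta$, the sets

$$K(\lambda)+(\beta-\lambda)u,\qquad\inf g<\lambda\le\beta,\tag{6}$$

increase with $\lambda$. When $\inf g=-\infty$, their distance from the origin tends to $+\infty$ as $\lambda\to-\infty$, since it is eventually at least $(\beta-\lambda)\operatorname{dist}(-u,K(\lambda_0))$.

**Lemma 4.1.** *Let $(T_\lambda)_{\lambda>\inf g}$ be an increasing family of nonempty closed convex sets covering $\mathbb R^n$, with $T_\lambda^\infty=K(\lambda)$. If $\inf g=-\infty$, assume that their intersection is empty. Then $\tilde g(x)\doteq\inf\{\lambda>\inf g:x\in T_\lambda\}$ is a real-valued copy of $g$, and*

$$S_\lambda(\tilde g)=\bigcap_{\gamma>\lambda}T_\gamma\quad\text{for all real }\lambda\ge\inf g.\tag{7}$$

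**Proof.** Finiteness and (7) are immediate, and the sublevel sets below $\inf g$ are empty. So $\tilde g$ is lsc and quasiconvex. For $\lambda>\inf g$ the set (7) is nonempty, and its asymptotic cone is $\bigcap_{\gamma>\lambda}K(\gamma)=K(\lambda)$. Therefore $\tilde g^{qx}=g^{qx}$. $\square$

**Lemma 4.2.** *Let $\beta\ge\inf g$ be real, and let $(A_\lambda)_{\lambda>\beta}$ be an increasing family of nonempty sets covering $\mathbb R^n$. Assume that $\sup_{A_\lambda}\langle p,\cdot\rangle<+\infty$ for all $p\in\operatorname{ri}K(\lambda)^\circ$. If $\beta>\inf g$, assume also that the $A_\lambda$ have a common point. Then some real-valued copy $\tilde g$ satisfies (7) for $\lambda\ge\beta$, with $T_\gamma=\overline{\operatorname{co}}\,(A_\gamma+K(\gamma))$.*

**Proof.** Clearly $K(\gamma)\subseteq T_\gamma^\infty$. Every $p\in\operatorname{ri}K(\gamma)^\circ$ is bounded above on $T_\gamma$, and so is nonpositive on $T_\gamma^\infty$. Hence $T_\gamma^\infty=K(\gamma)$. If $\beta>\inf g$, complete the family with the sets (6), translated by a common point of the $A_\lambda$. Now apply Lemma 4.1. $\square$

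The next proposition prescribes one sublevel set, together with an upper bound for the limiting values along a sequence.

**Proposition 4.3.** *Let $\beta\ge\inf g$ be real. Let $Q$ be compact and convex, and nonempty if $\beta>\inf g$. Suppose that the sequence $(x_k)$ satisfies*

(i) $\sup_k\langle p,x_k\rangle<+\infty$ *for all real $\lambda>\beta$ and $p\in\operatorname{ri}K(\lambda)^\circ$;*

(ii) $\limsup_k\langle p,x_k\rangle\le\sigma_Q(p)$ *for all $p\in\operatorname{ri}K(\beta)^\circ$.*

*Then some real-valued copy $\tilde g$ satisfies $S_\beta(\tilde g)=Q+K(\beta)$ and $\limsup_k\tilde g(x_k)\le\beta$.*

**Proof.** Apply Lemma 4.2 with

$$A_\lambda=\big(Q\cup\{x_k:k(\lambda-\beta)\ge1\}\big)+(\lambda-\beta)B.$$

Then $\tilde g(x_k)\le\beta+1/k$ and $Q+K(\beta)\subseteq S_\beta(\tilde g)$.

Conversely, let $x\in S_\beta(\tilde g)$ and $p\in\operatorname{ri}K(\beta)^\circ$. The convex cone $\bigcup_{\lambda>\beta}K(\lambda)^\circ$ has polar $K(\beta)$. Its closure is therefore $K(\beta)^\circ$, and so it contains $p$. Consequently $\langle p,x\rangle\le\sup_{A_\lambda}\langle p,\cdot\rangle$ for all $\lambda>\beta$ close to $\beta$. Letting $\lambda\downarrow\beta$ and using (ii), we get $\langle p,x\rangle\le\sigma_Q(p)$.

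If $Q=\emptyset$, this is impossible. Otherwise the inequality extends by continuity to all $p\in K(\beta)^\circ$, and separation gives $x\in Q+K(\beta)$. $\square$

For continuous copies we use an upper counterpart of $g^{qx}$:

$$g^+(v)\doteq\inf\{\lambda\in\mathbb R:v\in\operatorname{int}K(\lambda)\}\ \ge\ g^{qx}(v).\tag{8}$$

**Proposition 4.4.** *If $\beta$ is real and $g^{qx}(v)\le\beta\le g^+(v)$, then some continuous real-valued copy $\tilde g$ satisfies $\tilde g(tv)=\beta$ for all $t\ge0$.*

**Proof.** If $\beta=\inf g$, put $p=0$. Otherwise consider the convex cone $U=\bigcup_{\lambda<\beta}K(\lambda)$. If $v$ were interior to $U$, a simplex around $v$ would lie in one $K(\lambda)$ with $\lambda<\beta$, contrary to $\beta\le g^+(v)$. So there is a unit vector $p$ with $\langle p,v\rangle\ge0$ and $\langle p,\cdot\rangle\le0$ on $U$.

Apply Lemma 4.1 to

$$T_\lambda=K(\lambda)+\max\{\beta-\lambda,0\}\,u+e^\lambda B-e^\beta p,\qquad\lambda>\inf g.$$

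For $\lambda<\gamma$ we have $T_\lambda+(e^\gamma-e^\lambda)B\subseteq T_\gamma$, so $\tilde g$ is also upper semicontinuous. If $\lambda>\beta$, then $tv\in T_\lambda$. If $\inf g<\lambda<\beta$, then $\langle p,\cdot\rangle\le e^\lambda-e^\beta<0$ on $T_\lambda$, so $tv\notin T_\lambda$. Thus $\tilde g(tv)=\beta$. $\square$

## 5. A sharp condition for lower semicontinuity and zero duality gap

From now on $C$ is closed and convex, and $f,g_i$ are lsc and quasiconvex. A *copy of problem* (1) is obtained by replacing $g_0,\dots,g_m$ by copies $\tilde g_0,\dots,\tilde g_m$, real-valued for $i\in J$. Its value function and extended image are denoted by $\tilde\psi$ and $\tilde{\mathcal F}$. Problem (1) is a copy of itself.

In this section $\mu\in\mathbb R$. If $\mu=\inf g_0$, then $\psi\ge\mu$, and $\psi$ is lsc at $0$. We therefore consider the case $\inf g_0<\mu$, and define the convex cones

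$$N_0\doteq\{v:g_0^{qx}(v)<\mu\}=\bigcup_{\lambda<\mu}K_0(\lambda),\qquad N_i\doteq K_i(0)\quad(i\in J).$$

The cone $N_0$ contains $0$ but need not be closed. It satisfies $\{g_0<\mu\}+N_0\subseteq\{g_0<\mu\}$. Any subspace of $N_0$ lies in $K_0(\alpha)$ for all $\alpha<\mu$ close to $\mu$, as one sees by taking a basis and its negative.

**Definition 5.1.** An index $j\in J$ is *essential* if there exists $d\in\mathbb R^n$ such that

$$(d+N_0)\cap N_j\cap\bigcap_{i\in J\setminus\{j\}}\big([0,d]+N_i\big)=\emptyset.\tag{9}$$

The set of essential indices is denoted by $E$.

This notion depends only on the cones. The next lemma explains the name.

**Lemma 5.2.** *Let $D_i$, $i\in J_0$, be convex sets with $D_i+N_i\subseteq D_i$. If $\bigcap_{i\in J}D_i$ and $D_0\cap\bigcap_{i\in E}D_i$ are nonempty, then so is $\bigcap_{i\in J_0}D_i$.*

**Proof.** Take $x\in\bigcap_{i\in J}D_i$. Among the points of $D_0\cap\bigcap_{i\in E}D_i$, choose $y$ lying in as many $D_i$ as possible. Suppose $y\notin D_j$. Then $j\notin E$, so for $d=y-x$ the set in (9) contains a point $w$. We have

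$$x+w\in y+N_0\subseteq D_0,\qquad x+w\in x+N_j\subseteq D_j.$$

Moreover, $x+w\in[x,y]+N_i\subseteq D_i$ for every $i\in J$ with $y\in D_i$. This contradicts the choice of $y$. $\square$

Our hypothesis is the following.

**(H)** There is $b\in[0,+\infty]^m$, with $b_i=0$ for all $i\in E$, such that $N_0\cap\bigcap_{i\in J}K_i(b_i)$ is a linear subspace.

Under the assumptions of [8, Theorem 5.2], the choice $b=0$ gives the cone $R_0$, so (H) holds. The next theorem goes beyond part (a) of that result in three ways. The functions need not belong to $\mathcal C$, the cone $R_0$ need not be a subspace, and no weaker hypothesis on $\mu,g_0^{qx},\dots,g_m^{qx}$ suffices. Results that use further structure, such as polynomial data [2] or convexity [6], lie outside this optimality statement.

**Theorem 5.3.** *Let $C$ be closed and convex, let $f,g_i$ be lsc and quasiconvex, and let $\inf_Cf<\mu<+\infty$. The following assertions are equivalent:*

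(a) *(H) holds;*

(b) *every copy of (1) with optimal value $\mu$ has a value function which is lsc at $0$.*

*If $N_0=K_0(\alpha)$ for some $\alpha<\mu$, in particular if $f\in\mathcal C$, they are also equivalent to:*

(c) *$N_0\cap\bigcap_{i\in E}N_i$ is a linear subspace.*

*Thus (H) implies that $\psi$ is lsc at $0$, and that there is no duality gap if $\overline{\mathcal F}$ is convex.*

**Proof.** (a) ⇒ (b): Condition (H) is shared by all the copies in question, so it suffices to treat (1). Let $L$ be the subspace in (H), and suppose $\ell<\mu$. Choose $\alpha\in\,]\ell,\mu[$ with $L\subseteq K_0(\alpha)$. Then $(\alpha,0)\in\overline{\mathcal F}$ and $K_0(\alpha)\cap\bigcap_{i\in J}K_i(b_i)=L$.

By Lemma 2.1(b), some $y$ satisfies $g_0(y)\le\alpha$ and $g_i(y)\le0$ for $i\in E$. Lemma 5.2, applied to $D_0=\{g_0<\mu\}$ and $D_i=S_0(g_i)$, gives a feasible point of value less than $\mu$. This is a contradiction.

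(b) ⇒ (a): Assume that (H) fails. We construct a copy violating (b).

*Step 1: the directions.* The following procedure is reminiscent of facial reduction [4, 13]. Suppose $v_1,\dots,v_s$ have been chosen, and let $L_s$ be their span, with $L_0=\{0\}$. If $L_s\not\subseteq N_0$, stop. Otherwise put

$$b_i^s\doteq\max\Big\{0,\ \sup_{L_s}g_i^{qx}\Big\},\qquad G_s\doteq N_0\cap\bigcap_{i\in J}K_i(b_i^s)\supseteq L_s.$$

If $G_s=L_s$, stop. If not, choose $v_{s+1}\in G_s\setminus L_s$. The procedure stops at some $s=r\le n$. Set $y_k\doteq\sum_{s=1}^rk^{r+1-s}v_s$.

For $i\in J$, real $\lambda\ge0$ and $p\in\operatorname{ri}K_i(\lambda)^\circ$, we claim that

$$\langle p,y_k\rangle=0\ \text{ if }L_r\subseteq K_i(\lambda),\qquad\langle p,y_k\rangle\to-\infty\ \text{ otherwise}.\tag{10}$$

The first part follows from (2). For the second, let $s<r$ be the largest index with $L_s\subseteq K_i(\lambda)$. Then $b_i^s\le\lambda$, so $v_{s+1}\in K_i(\lambda)$. By maximality, $-v_{s+1}\notin K_i(\lambda)$. By (2), $p$ vanishes on $L_s$ and $\langle p,v_{s+1}\rangle<0$. This proves (10).

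*Step 2: the constraints.* We shall find $\alpha\in\,]\inf g_0,\mu[$, a sequence $(x_k)$ with range $X$, and real-valued copies $\tilde g_i$, $i\in J$, with the following properties, where $\Omega\doteq\bigcap_{i\in J}S_0(\tilde g_i)$:

(P1) $0\in\Omega$, and $\limsup_k\tilde g_i(x_k)\le0$ for all $i\in J$;

(P2) $y_k\in K_0(\alpha)$ for all $k$, and $(x_k-y_k)$ is bounded;

(P3) $\Omega\cap\overline{\operatorname{co}}\,(X+K_0(\lambda))=\emptyset$ for $\alpha<\lambda<\mu$.

*Case 1: $L_r\subseteq N_0$.* Then $G_r=L_r$ is a subspace. Since (H) fails, $b_j^r>0$ for some $j\in E$, that is, $L_r\not\subseteq N_j$. Take $d$ as in (9), choose $\alpha$ with $L_r\subseteq K_0(\alpha)$, and put $x_k=d+y_k$.

Let $Q_j=\{0\}$ and $Q_i=[0,d]$ for $i\ne j$. By (10), Proposition 4.3 applies to each $g_i$ with $\beta=0$ and $Q=Q_i$. The resulting copies satisfy (P1), and

$$\Omega=N_j\cap\bigcap_{i\in J\setminus\{j\}}([0,d]+N_i).$$

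Property (P2) is clear. For $\alpha<\lambda<\mu$ we have $X+K_0(\lambda)=d+K_0(\lambda)\subseteq d+N_0$, so (P3) follows from (9).

*Case 2: $L_r\not\subseteq N_0$.* Then $r\ge1$, $L_{r-1}\subseteq N_0$, $v_r\in N_0$ and $-v_r\notin N_0$. Choose $\alpha$ with $L_{r-1}\cup\{v_r\}\subseteq K_0(\alpha)$, and put $N=\bigcap_{i\in J}N_i$.

Take a feasible point $x$ of (1) and a point $y$ with $g_0(y)<\mu$. The sets $x+N$ and $y+N_0$ are disjoint, so the convex cone $N-N_0$ is not $\mathbb R^n$. Hence there is a unit vector $c$ with $\langle c,\cdot\rangle\ge0$ on $N$ and $\langle c,\cdot\rangle\le0$ on $N_0$.

Put $x_k=y_k-c/k$. Then (P2) holds, and $\langle c,x_k\rangle\le-1/k$. By (10), Proposition 4.3 applies to each $g_i$ with $\beta=0$ and $Q=Q_i=\{0\}$. It gives (P1), with $\Omega=N$.

To check (P3), fix $\lambda\in\,]\alpha,\mu[$ and $q\in\operatorname{ri}K_0(\lambda)^\circ$. By (2), $\langle q,y_k\rangle=k\langle q,v_r\rangle\to-\infty$. If $w\in N\cap\overline{\operatorname{co}}\,(X+K_0(\lambda))$, then for every $M>0$,

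$$\langle q,w\rangle\le\langle q+Mc,w\rangle\le\sup_k\Big(\langle q,x_k\rangle-\frac Mk\Big).$$

Since $\langle q,x_k\rangle\to-\infty$, the right-hand side tends to $-\infty$ as $M\to+\infty$. This contradiction proves (P3).

*Step 3: the objective.* By (P2), Lemma 4.2 applies to $g_0$ with $\beta=\alpha$ and

$$A_\lambda=X\quad(\alpha<\lambda<\mu),\qquad A_\lambda=(X\cup\{0\})+(\lambda-\mu)B\quad(\lambda\ge\mu).$$

The resulting real-valued copy satisfies $\tilde g_0(x_k)\le\alpha$ and $\tilde g_0(0)\le\mu$. By (P3), $\tilde g_0\ge\mu$ on $\Omega$. In view of (P1),

$$\tilde\psi(0)=\mu,\qquad\tilde\psi(\varepsilon,\dots,\varepsilon)\le\alpha<\mu\quad\forall\varepsilon>0.\tag{11}$$

Thus (b) fails.

(c) ⇒ (a): Take $b_i=+\infty$ for $i\notin E$.

(b) ⇒ (c): Suppose that $v$ belongs to the cone in (c) and $-v$ does not. Replace Step 1 by the choice $r=1$, $v_1=v$, $y_k=kv$. Then (10) holds for $i\in E$.

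If $-v\in N_0$, then $L_1\not\subseteq N_j$ for some $j\in E$, and we follow Case 1. Otherwise we follow Case 2. In both cases take $\alpha$ so close to $\mu$ that $K_0(\alpha)=N_0$. For $i\notin E$, apply Proposition 4.3 with the same $Q_i$, but with the zero sequence in place of $(x_k)$. The formula for $\Omega$ is unchanged, so Step 3 gives a copy with optimal value $\mu$.

Given $\varepsilon>0$, put $D_0=S_\alpha(\tilde g_0)$ and $D_i=S_\varepsilon(\tilde g_i)$. Then $D_i+N_i\subseteq D_i$ for all $i\in J_0$. Also $0\in\bigcap_{i\in J}D_i$, and $x_k\in D_0\cap\bigcap_{i\in E}D_i$ for large $k$. Lemma 5.2 yields (11) again, so (b) fails.

The last statement of the theorem follows from (b) and (3). $\square$

In the class $\mathcal C$, the condition remains sharp for the duality gap even among problems whose extended image has convex closure.

**Corollary 5.4.** *Under the assumptions of Theorem 5.3, let $f,g_i\in\mathcal C$, and set*

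$$R_E\doteq\{v\in C^\infty:f^\infty_{0,q}(v)=0,\ (g_i)^\infty_{0,q}(v)=0\ \ \forall i\in E\}.$$

(a) *If $R_E$ is a subspace and $\overline{\mathcal F}$ is convex, then $\mu=\nu$.*

(b) *If $R_E$ is not a subspace, there is a problem on $\mathbb R^n$ with a positive duality gap whose extended image has convex closure. Its data are real-valued lsc quasiconvex members of $\mathcal C$, with the same zero-scale asymptotic functions as $g_0,\dots,g_m$.*

**Proof.** Here $R_E$ is the cone in Theorem 5.3(c), which gives (a).

For (b), take the copy satisfying (11), and pass to $\max\{\tilde g_0,\alpha\}$ and $\max\{\tilde g_i,0\}$, $i\in J$. The nonempty sublevel sets of these functions have asymptotic cones $N_0$ and $N_i$, respectively. So the functions lie in $\mathcal C$, and the zero-scale asymptotic functions are unchanged. The optimal value is still $\mu$. By (11), the closure of the extended image is $(\alpha,0)+\mathbb R^{1+m}_+$, so the dual value is $\alpha<\mu$. $\square$

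The next two examples use variants of the constraint in Duffin's classical duality gap example.

**Example 5.5.** The cone $R_0$ does not decide lower semicontinuity. On $C=\mathbb R^2$, let

$$g_1(x)=x_2,\qquad g_2(x)=\sqrt{x_1^2+(\min\{x_2,0\})^2}-x_1.$$

For both objectives $f(x)=\pm x_2$ we have $\mu=0$ and $R_0=\mathbb R_+\times\{0\}$.

For $f(x)=-x_2$, the index $2$ is not essential, since $(0,\max\{d_2,0\})$ belongs to the set in (9). As $N_0\cap N_1=\mathbb R\times\{0\}$, (H) holds with $b=(0,+\infty)$.

For $f(x)=x_2$, take the frame $W=(e_1,-e_2,e_3)$ in $\mathbb R^3$. It gives $g_2[W]=0$ and $g_0[W]=g_1[W]=-\infty$. By (5), $\ell=-\infty$. $\square$

**Example 5.6.** Condition (H) can hold outside $\mathcal C$ and without any minimizer. Let $C=\{x\in\mathbb R^2:x_1\ge1\}$, let $f(x)=(1-x_2)/x_1$ on $C$ and $+\infty$ elsewhere, and let $g_1(x)=\|x\|-x_1$. Then $\mu=0$ is not attained. Also $f\notin\mathcal C$, because $f(1+t,2)$ is strictly increasing and bounded for $t\ge0$. Here

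$$N_0=\{0\}\cup\{v:v_1\ge0,\ v_2>0\},\qquad N_1=\mathbb R_+\times\{0\}.$$

So $N_0\cap N_1=\{0\}$, and $\psi$ is lsc at $0$ although $\mathcal F$ is not closed. $\square$

## 6. Closedness of images

### 6.1. The extended image

Fix $z\in\mathbb R^{1+m}$ with $z_i\ge\inf g_i$ for all $i\in J_0$. No other point can belong to $\overline{\mathcal F}$. Call $j\in J_0$ *free at $z$* if

$$z_j>\inf g_j\qquad\text{and}\qquad K_j(z_j)-\bigcap_{i\in J_0\setminus\{j\}}K_i(z_i)=\mathbb R^n.$$

Let $I(z)$ be the set of indices that are not free at $z$. An intersection over no indices is $\mathbb R^n$.

The sufficiency part below discards inequalities that can be met by moving along recession directions of the others. This is a familiar device [2, 3]. The theorem adds that the asymptotic functions allow nothing more.

**Theorem 6.1.** *Let $C$ be closed and convex, let $f,g_i$ be lsc and quasiconvex, and let $z$ be as above. The following assertions are equivalent:*

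(a) *$\bigcap_{i\in I(z)}K_i(z_i)$ is a linear subspace;*

(b) *for every copy of (1), if $z$ lies in the closure of $\tilde{\mathcal F}$, then $z\in\tilde{\mathcal F}$.*

*In particular, $\mathcal F$ is closed if (a) holds for every such $z$.*

**Proof.** We first note that, for nonempty sets $D_i$ with $D_i+K_i(z_i)\subseteq D_i$,

$$\bigcap_{i\in I(z)}D_i\ne\emptyset\ \Longrightarrow\ \bigcap_{i\in J_0}D_i\ne\emptyset.\tag{12}$$

Indeed, let $j$ be free, $x\in D_j$ and $y\in\mathbb R^n$. Write $y-x=w'-w$ with $w'\in K_j(z_j)$ and $w\in\bigcap_{i\ne j}K_i(z_i)$. Then $y+w=x+w'$ lies in $D_j$ and in every other $D_i$ containing $y$. Repeating this for each free index proves (12).

(a) ⇒ (b): Apply Lemma 2.1(b) to the copy, with $z_i'=z_i$ on $I(z)$ and $z_i'=+\infty$ elsewhere. Then use (12) with $D_i=S_{z_i}(\tilde g_i)$. For free $i$, these sets are nonempty because $z_i>\inf g_i$.

(b) ⇒ (a): Suppose that $v\in\bigcap_{i\in I(z)}K_i(z_i)$ and $-v\notin K_j(z_j)$ for some $j\in I(z)$. If $z_j=\inf g_j$, put $Q=\emptyset$. Otherwise, since $j$ is not free, choose $Q=\{d\}$ with

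$$(d+K_j(z_j))\cap\bigcap_{i\ne j}K_i(z_i)=\emptyset.$$

By (2), Proposition 4.3 applies with $\beta=z_j$ and $x_k=kv$. It gives a copy $\tilde g_j$ with $S_{z_j}(\tilde g_j)=Q+K_j(z_j)$ and $\limsup_k\tilde g_j(kv)\le z_j$. For $i\neq j$, the same proposition with $\{0\}$ and the zero sequence gives copies with $S_{z_i}(\tilde g_i)=K_i(z_i)$. Hence $z\notin\tilde{\mathcal F}$.

On the other hand, given $\varepsilon>0$, the sets $D_i=S_{z_i+\varepsilon}(\tilde g_i)$, $i\in I(z)$, contain $kv$ for large $k$. By (12), $z$ lies in the closure of $\tilde{\mathcal F}$. Thus (b) fails. $\square$

### 6.2. The image under continuous data

Write $h_0=f$ and $h_i=g_i$ for $i\in J$, and let $L\doteq R_0\cap(-R_0)$, which is a subspace. With $h_i^+$ as in (8), set

$$Z\doteq\{z\in\mathbb R^{1+m}:\ \exists v\in C^\infty\setminus L\text{ with }h_i^{qx}(v)\le z_i\le h_i^+(v)\ \ \forall i\in J_0\}.$$

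Under the assumptions of [8, Theorem 5.2], any $v\in C^\infty$ with $h_i^{qx}(v)<+\infty$ for all $i$ lies in $R_0=L$, so $Z=\emptyset$. The next theorem therefore contains part (b) of that result. Its condition is sharp for boundedness of the fibres modulo $L$; we do not claim that it is necessary for closedness.

**Theorem 6.2.** *Let $C$ be closed and convex, and let $f,g_i$ be continuous and quasiconvex.*

(a) *If $x_k\in C$ and $F(x_k)\to z\in\mathbb R^{1+m}\setminus Z$, then the projections of the $x_k$ onto $L^\perp$ are bounded, and $z\in F(C)$. In particular, $F(C)$ is closed whenever $Z\subseteq F(C)$.*

(b) *If $z\in Z$, there are continuous real-valued copies $\tilde h_i$ of the $h_i$ such that the fibre $\{x\in C^\infty:\tilde h_i(x)=z_i\ \ \forall i\in J_0\}$ has unbounded projection onto $L^\perp$.*

**Proof.** (a): By the definition of $R_0$, the set $C$ and the functions $h_i$ are invariant under translations by $L$. So we may assume $x_k\in L^\perp$. Suppose that, along a subsequence, $\|x_k\|\to+\infty$ and $x_k/\|x_k\|\to v$. Then $v\in C^\infty\setminus L$.

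For each $\lambda>z_i$, the points $x_k$ eventually lie in $S_\lambda(h_i)$. Hence $h_i^{qx}(v)\le z_i$ for all $i$. Since $z\notin Z$, there are $i$ and $\lambda$ with $h_i^+(v)<\lambda<z_i$. Then $v\in\operatorname{int}K_{h_i}(\lambda)$, and $S_\lambda(h_i)$ contains a point $x$. For large $k$ in the subsequence,

$$x_k\in x+K_{h_i}(\lambda)\subseteq S_\lambda(h_i),$$

which contradicts $h_i(x_k)\to z_i$. So $(x_k)$ is bounded, and any cluster point $\bar x\in C$ satisfies $F(\bar x)=z$.

(b): Take $v$ as in the definition of $Z$, and apply Proposition 4.4 to each $h_i$ with $\beta=z_i$. The fibre contains $\mathbb R_+v$, and $v\notin L$. $\square$

**Example 6.3.** Let $C=\mathbb R^2$ and $f(x)=\sqrt{1+x_1^2}-x_2$. Let $g_1$ be any continuous quasiconvex function, not necessarily in $\mathcal C$, with $g_1^{qx}(\pm1,1)=+\infty$. We have $f^{qx}(v)=+\infty$ if $v_2<|v_1|$, and $f^+(v)=-\infty$ if $v_2>|v_1|$. Hence $Z=\emptyset$, and $F(\mathbb R^2)$ is closed. One admissible choice is $g_1(x)=\sqrt{1+4x_1^2}-x_2$, for which $R_0=\{v:2|v_1|\le v_2\}$ is not a subspace. $\square$
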